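# Consistent Aggregation of Diverse Time Preferences Requires Unbounded Memory: Matching Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that serves several objectives with different discounting cannot have Markovian preferences that are both dynamically consistent and Pareto indifferent (Pitis, 2023). This paper asks how much memory the agent needs instead. In a finite communicating environment, no finite memory suffices for any fixed diverse profile of objectives. If Pareto indifference may fail by $\varepsilon$, a finite state space expansion exists, and its least size is governed by how well the logarithms of the discount ratios fit a lattice. For almost every choice of state-action dependent discounts, this size is $\varepsilon^{-(d-d^2/r)+o(1)}$ whenever $r\ge d^2\ge1$. Here $r$ is the number of independent loops in the environment, and $d+1$ is the largest number of objectives that can tie for greatest long-run patience. For two objectives, the bounds match on every diverse profile, up to polylogarithmic factors and a rescaling of $\varepsilon$. For constant discounts, they match up to an additive constant.

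## 1 Introduction

Reinforcement learning (RL) describes an objective by a Markovian reward and a discount. This description is not closed under aggregation. Pitis [14] proved that, when time preferences may differ, no Markovian aggregate that is sensitive to each objective satisfies the von Neumann–Morgenstern (VNM) axioms, dynamic consistency and Pareto indifference. The same paper restores consistency by appending one real number per objective to the state. A wide gap separates these results, since the first excludes only agents with no memory and the second uses infinitely many states. They do not say whether a finite reward machine [17] would do, or what a small tolerance in the axioms would buy.

This paper strengthens both results. We keep the VNM axioms and dynamic consistency exact, allow Pareto indifference to fail by a fraction $\varepsilon$ of the range of utility, and study the least number $N(\varepsilon)$ of states that an aggregator needs. Our impossibility result bounds $N(\varepsilon)$ from below by the density of the sparsest lattice to which the log discount ratios can be rounded. It applies to all aggregators, whatever they store. Our possibility result builds an aggregator from such a lattice. Together they give

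$$N(\varepsilon)=\varepsilon^{-(d-d^2/r)+o(1)}$$

for almost all discounts when $r\ge d^2\ge1$. With $n$ objectives, the inequality $r\ge d^2$ holds whenever $|\mathcal S|(|\mathcal A|-1)+1\ge(n-1)^2$. In smaller environments we determine the exponent only within a factor of four.

Section 2 illustrates lattice rounding with two objectives. Section 3 gives the axioms and the impossibility result. Section 4 gives the construction and the resulting rates. Section 5 discusses earlier work, and Section 6 lists what remains open. Complete proofs are in Appendix B.

## 2 Motivation: The Well-Tempered Household

A robot serves Alice and Bob in an environment with one state and two actions, `work` and `play`. Alice is rewarded for `work` and Bob for `play`. Alice discounts the future by $0.9$ after `work` and by $0.45$ after `play`. Bob's discounts are $0.6$ and $0.9$. Under the weight update of [14], Alice's weight relative to Bob's is multiplied by $3/2$ after `work` and by $1/2$ after `play`. The reachable ratios are dense in $(0,\infty)$.

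A robot with finite memory must round. Suppose it stores the ratio as a power of $2^{1/q}$, using $q$ memory states per doubling. In general this causes an error of up to $1/(2q)$ per step in the base-two logarithm. Some values of $q$ do far better:

| $q$ | $3/2$ is replaced by | Error per step | $q$ at which $1/(2q)$ equals this error |
|---|---|---|---|
| 5 | $2^{3/5}$ | $1.5\times10^{-2}$ | about 33 |
| 12 | $2^{7/12}$ | $1.6\times10^{-3}$ | about 310 |
| 53 | $2^{31/53}$ | $5.7\times10^{-5}$ | about 8,800 |
| 665 | $2^{389/665}$ | $9.5\times10^{-8}$ | about 5,300,000 |

These are the classical equal temperaments, which reconcile musical fifths with octaves. The table suggests that about $\varepsilon^{-1/2}$ states may do the work of $\varepsilon^{-1}$. One might hope to save more with an uneven grid, or with a memory that does not store weights at all. Theorem 1 shows that neither helps substantially.

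## 3 Impossibility of Consistent Aggregation with Small Memory

**Notation.** The environment has finite state and action sets $\mathcal S,\mathcal A$, transition kernel $T$ and initial state $s_0$. An *edge* is a triple $e=(s,a,s')$ with $T(s'|s,a)>0$. We assume that every state can be reached from every other. A *history* $h$ is a finite path from $s_0$, and $s(h)$ is its last state. A *loop* is a history ending at $s_0$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{osc}U=\sup U-\inf U$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the environment, the objectives and the number $\sigma$ in Axiom 4. Asymptotic statements refer to $\varepsilon\to0$.

### 3.1 Representing diverse time preferences

There are $n\ge2$ objectives. Objective $i$ has a reward $R_i:\mathcal S\times\mathcal A\to\mathbb R$ and a discount $\gamma_i:\mathcal S\times\mathcal A\to(0,1)$. Together these form a *profile*. Let $\mathcal P_s$ be the convex set of *prospects* at $s$, meaning the laws of trajectories from $s$ under randomized, history dependent policies. For $\Pi\in\mathcal P_s$, put

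$$V_i(s,\Pi)=\mathbb E_\Pi\sum_{t\ge0}\Big(\prod_{m<t}\gamma_i(s_m,a_m)\Big)R_i(s_t,a_t),\qquad V=(V_1,\dots,V_n).$$

For a path $h$, let $[h]\in\mathbb Z^{\mathcal S\times\mathcal A}$ count its uses of each state-action pair. The counts of loops generate a lattice $L$, whose rank we call $r$. Let $E$ be its real span, and let $\mathcal C\subset E$ be the closed convex cone generated by these counts. This cone is polyhedral, since it is generated by the counts of simple cycles. Define

$$\ell_i(x)=\sum_{s,a}x(s,a)\log\gamma_i(s,a),$$

so that $\exp\ell_i([h])$ is the discount that objective $i$ accumulates along $h$.

A profile is **diverse** if no $V_i(s_0,\cdot)$ is constant and no two of the $\ell_i$ agree on $L$.

A **tie** is a set $J(\mu)=\arg\max_i\ell_i(\mu)$ with $\mu\in\mathcal C\setminus\{0\}$. It consists of the objectives that are most patient under long-run behavior $\mu$. Let $d+1$ be the size of the largest ties. For a set $J$ of objectives with least element $j_0$, put

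$$G_Jx=\big(\ell_j(x)-\ell_{j_0}(x)\big)_{j\in J\setminus\{j_0\}}.$$

A tie $J$ is **clean** if $G_J:E\to\mathbb R^{|J|-1}$ is onto and $J=J(\mu)$ for some $\mu$ interior to $\mathcal C$ in $E$. A profile is **regular** if its largest ties are clean.

For a clean tie with $k=|J|-1\ge1$, define

$$H_J(\eta)=\inf\frac1{\operatorname{covol}\Lambda}.$$

The infimum is over full-rank lattices $\Lambda\subset\mathbb R^k$ for which some linear map $\varphi:E\to\mathbb R^k$ satisfies $\varphi(L)\subset\Lambda$ and $\|\varphi-G_J\|_{\rm op}\le\eta$. For a regular profile with $d\ge1$, let $H(\eta)$ be the maximum of $H_J(\eta)$ over the largest ties. It plays the role of $q$ in Section 2.

**Remark 3.1.1** The regular profiles contain an open set of full measure (Lemma 7).

**Remark 3.1.2** We have $|\mathcal S|(|\mathcal A|-1)+1\le r\le|\mathcal S||\mathcal A|$. Indeed, a function $f(s,a)$ that sums to zero on every loop has the form $\psi(s')-\psi(s)$ on edges. Such functions form a space of dimension at most $|\mathcal S|-1$.

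### 3.2 Representing aggregation with memory

An *aggregator* assigns to each history $h$ a preference relation $\succ^h$ on $\mathcal P_{s(h)}$.

**Axiom 1 (VNM).** *Each $\succ^h$ is represented by a bounded affine function $U_h$.*

Such a function is unique up to a positive affine transformation [9]. Given an edge $e=(s,a,s')$ and $\Pi\in\mathcal P_{s'}$, let $e\Pi\in\mathcal P_s$ take action $a$, continue with $\Pi$ if $s'$ occurs, and otherwise follow a fixed default policy. The choice of default does not affect our results.

**Axiom 2 (Dynamic consistency).** *For every history $h$ and edge $e$ leaving $s(h)$, we have $e\Pi\succ^h e\Omega$ if and only if $\Pi\succ^{he}\Omega$.*

**Axiom 3 ($\varepsilon$-Pareto indifference).** *For every history $h$, if $V(s(h),\Pi)=V(s(h),\Omega)$, then $|U_h(\Pi)-U_h(\Omega)|\le\varepsilon\operatorname{osc}U_h$.*

Following a single objective satisfies these three axioms, so we also ask that each objective matter at the start.

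**Axiom 4 (Initial sensitivity).** *For each $i$ there are $\Pi,\Omega\in\mathcal P_{s_0}$, valued equally by every objective other than $i$, with $|U_{s_0}(\Pi)-U_{s_0}(\Omega)|\ge\sigma\operatorname{osc}U_{s_0}>0$.*

The number $\sigma>0$ is fixed independently of $\varepsilon$. Our lower bounds hold for every $\sigma$. Our upper bounds hold for every $\sigma$ below a positive threshold depending on the profile, and we take $\sigma$ in that range.

The **size** of an aggregator is the number of distinct pairs $(s(h),\succ^h)$. Let $N(\varepsilon)$ be the least size of an aggregator satisfying Axioms 1–4.

**Remark 3.2.1** Consider any expansion of $\mathcal S$ in which the expanded state is a function of the history. Preferences that are Markovian on the expansion have size at most its number of states. Lower bounds on $N$ therefore apply to all such expansions, including reward machines.

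**Remark 3.2.2** The axioms make no comparisons between different histories, and they permit negative weights on objectives.

### 3.3 Impossibility result

**Theorem 1 (Impossibility).** *Fix a diverse profile.*

*(a) No aggregator of finite size satisfies Axioms 1–4 with $\varepsilon=0$. Moreover, $N(\varepsilon)\gtrsim\log(1/\varepsilon)$.*

*(b) If the profile is regular and $d\ge1$, there is a constant $C$ such that*

$$N(\varepsilon)\gtrsim H(C\varepsilon).$$

*Sketch of Proof.* Each $U_h$ is within $O(\varepsilon)$ of a weighted sum of the $V_i$, and Axiom 2 forces the weights to follow the exact update with error $O(\varepsilon)$ per step. This gives (a).

For (b), we follow histories along which the objectives of a tie keep comparable weights. Adding a vector $x\in L$ to the count of such a history moves the log weights by $G_Jx$. Meanwhile the aggregator can move them by only $O(\varepsilon|x|)$. Where the first effect dominates, we can steer the weights. Steering at successively finer scales produces many distinct preferences. In the directions where steering fails, $G_J$ is small enough to be replaced by zero. This yields a lattice whose density is at most a constant times the number of preferences produced. Appendices B.1–B.3 give the full argument. ∎

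**Remark 3.3.1** A Markovian aggregate has size at most $|\mathcal S|$. Part (a), applied to a diverse profile on a closed communicating class, therefore recovers Theorem 4 of [14]. Its exact case is a short step from the weight update in that paper. The main new content is part (b).

## 4 Escaping Impossibility with Tempered Aggregation

Let $\Delta$ be the probability simplex on the objectives. For an edge $e=(s,a,s')$, put

$$D_e=\operatorname{diag}\big(\gamma_i(s,a)\big)_i,\qquad F_e(w)=D_ew/|D_ew|_1.$$

This is the update of [14], normalized. We use finitely many expanded states $(s,w)\in\mathcal S\times\Delta$ and replace $F_e(w)$ by a nearby stored weight. The reward and discount at $(s,w)$ are

$$R_\Sigma=\sum_iw_iR_i(s,a),\qquad\gamma_\Sigma=\sum_iw_i\gamma_i(s,a).\tag{1}$$

These are Markovian on the expansion, so Axioms 1 and 2 hold exactly.

### 4.1 Possibility result

**Theorem 2 (Possibility).** *Fix a diverse profile. For small $\varepsilon>0$, finite expansions with reward and discount (1) satisfy Axioms 1–4 and achieve the following bounds.*

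*(a) In all cases, $N(\varepsilon)\lesssim\varepsilon^{-d}+\log^r(1/\varepsilon)$.*

*(b) If the profile is regular and $d\ge1$, there is a constant $c>0$ such that*

$$N(\varepsilon)\lesssim H(c\varepsilon)\log^{r+d}(1/\varepsilon)+\varepsilon^{-(d-1)}.$$

*Sketch of Proof.* Keep exact weights for $O(\log(1/\varepsilon))$ steps. By then, all objectives with appreciable weight belong to a single tie, and the others can be dropped. If $d+1$ objectives remain, track their log weights on translates of a lattice that nearly attains $H$. Once one more weight becomes negligible, switch to an ordinary grid of dimension $d-1$. Appendix B.4 gives the full argument. ∎

**Remark 4.1** The construction satisfies Axiom 3 at every history. It need not stay close forever to the exact aggregate with the same initial weights, since rounding errors accumulate and dropped objectives do not return.

### 4.2 The size of the smallest expansion

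**Corollary 1 (Typical discounts).** *For Lebesgue-almost every choice of discounts, and all rewards for which no $V_i(s_0,\cdot)$ is constant, the following hold.*

*(a) If $d=0$, then $N(\varepsilon)\asymp\log^r(1/\varepsilon)$.*

*(b) If $r\ge d^2\ge1$, then $N(\varepsilon)=\varepsilon^{-(d-d^2/r)+o(1)}$.*

*(c) If $r<d^2$, then $\varepsilon^{-\kappa+o(1)}\le N(\varepsilon)\lesssim\varepsilon^{-(d-1)}$, where $\kappa=\max_{1\le k\le d}(k-k^2/r)\ge d/4$.*

The next two corollaries have no exceptional set. For two objectives, the *ratio* of a loop is the quotient of the two discounts accumulated along it.

**Corollary 2 (Two objectives).** *Let $n=2$ and let the profile be diverse. If loop ratios occur on both sides of $1$, then*

$$H(C\varepsilon)\lesssim N(\varepsilon)\lesssim H(c\varepsilon)\log^{r+1}(1/\varepsilon).$$

*Otherwise $N(\varepsilon)$ is at most polylogarithmic in $1/\varepsilon$.*

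*For rational discounts there is a dichotomy. If the ratios occur on both sides of $1$ and are not all integer powers of one number, then $N(\varepsilon)\gtrsim\varepsilon^{-a}$ for some $a>0$. In every other case $N(\varepsilon)$ is at most polylogarithmic.*

**Corollary 3 (Constant discounts).** *Let the profile be diverse, with constant discounts $\gamma_1>\dots>\gamma_n$. Let $p$ be the greatest common divisor of the lengths of loops. Then*

$$N(\varepsilon)=\frac{|\mathcal S|}{p}\cdot\frac{\log(1/\varepsilon)}{\log(\gamma_1/\gamma_2)}+O(1).$$

The procrastinator of [14], whose discounts are $0.9$ and $0.5$, thus needs $\log_{1.8}(1/\varepsilon)+O(1)$ states. The household of Section 2 needs a power of $1/\varepsilon$. Almost every small perturbation of its discounts needs $\varepsilon^{-1/2+o(1)}$.

## 5 Discussion and Related Work

### 5.1 What makes aggregation expensive

Differences in patience are cheap when one objective is the most patient under all behavior. The polynomial cost arises when behavior can change which objective is the most patient.

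Normalizing the parameters of [14] and rounding them to a grid uses $O(\varepsilon^{-(n-1)})$ states, by Lemma 6. Corollary 1 improves this exponent for almost every profile. However, no smaller exponent works for all environments. If $r\ge n$, we can choose the differences $\ell_i-\ell_1$, $i\geq 2$, to be linearly independent on $E$ and to vanish at an interior point of $\mathcal C$. This property survives perturbation, so $d=n-1$ on an open set of profiles. The typical exponent there tends to $n-1$ as $r$ grows.

### 5.2 Related work

**Collective time preference.** Zuber [20] and Jackson and Yariv [10] prove impossibility results for consumption streams. Millner and Heal [13] separate time consistency from time invariance. Critch [4] obtains shifting weights from differences in beliefs. The closest work is [14], from which we take the framework and the exact weight update.

**Memory.** For constant discounts, Feinberg and Shwartz [6] show that a weighted sum of values has an eventually stationary optimal policy. Bahmani et al. [2] compute optimal counting strategies in polynomial time under a spacing assumption. These results concern one optimal policy. Ours concern the whole preference ordering, which needs infinite memory even in their setting. Alur et al. [1] show that discounted temporal logic with several discounts can require policies with infinite memory. Haskell [8] constructs the minimal expansion for a given finite-horizon preference by identifying indistinguishable histories. Our notion of size uses the same kind of quotient, and we minimize it over all admissible preferences.

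**Approximate aggregation.** Harsanyi's theorem [7] is known to be stable under approximate Pareto axioms [19]. The first step of Lemma 2 is a simple version of this fact. Lemma 6 is a simulation argument of the kind used by Kearns and Singh [11].

**Diophantine approximation.** The exponent $d-d^2/r$ is the reciprocal of the almost sure exponent for approximating a $d$-dimensional subspace of $\mathbb R^r$ by rational ones, studied by Schmidt [15] and de Saxcé [5]. The Borel–Cantelli step below is the standard convergence argument of the Khintchine–Groshev theorem [16]. Using an indefinite quadratic form to find a low-rank perturbation, as in Lemma 3, is an idea from the Schur method of van der Veen [18]. To our knowledge, the comparison between arbitrary aggregators and lattices is new, as are the resulting memory rates.

## 6 Conclusion and Future Work

Exact aggregation of diverse time preferences needs infinitely many states. For approximate aggregation, lattice rounding attains the optimal exponent for almost all discounts when $r\ge d^2\ge1$.

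We have not determined the exponent when $r<d^2$, and the polylogarithmic factor in Theorem 2 may be unnecessary. For three or more objectives, we also lack general matching bounds for irregular profiles. Other natural questions concern randomized memory updates and the dependence of the constants on the environment.

## A Notation Glossary

| Symbol | Meaning |
|---|---|
| $[h]$ | state-action counts of a path |
| $L,\ r,\ E,\ \mathcal C$ | lattice of loop counts, its rank, its span, and the cone of loop counts |
| $\ell_i,\ G_J$ | accumulated log discount, and its differences within $J$ |
| $d+1$ | size of the largest ties |
| $D_e,\ F_e$ | discount matrix and exact weight update of an edge; composed along paths |
| $H_J,\ H$ | least lattice density for a tie, and its maximum over the largest ties |
| $N(\varepsilon)$ | least size of an aggregator satisfying Axioms 1–4 |

## B Proofs

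Profiles are assumed diverse except in Lemma 7. The parameters $\varepsilon,\eta,\delta$ are sufficiently small.

### B.1 Every aggregator carries weights

For an edge $e=(s,a,s')$, the definition of $V$ gives

$$V(s,e\Pi)=\text{const}+T(s'|s,a)\,D_eV(s',\Pi).\tag{2}$$

**Lemma 1.** *For each $s$ and all $w\in\mathbb R^n$, we have $\operatorname{osc}(w\cdot V(s,\cdot))\asymp|w|$. The convex set $V(s,\mathcal P_s)$ has nonempty interior.*

*Proof.* Both claims follow if the subspace $K_s=\{w:w\cdot V(s,\cdot)\text{ is constant}\}$ is zero. By (2), $D_eK_s\subset K_{s'}$. Hence $K_{s_0}$ is invariant under $D_c$ for every loop $c$.

By diversity, these diagonal matrices separate the $n$ coordinates. With the identity, they therefore generate the algebra of all diagonal matrices. If $K_{s_0}\neq0$, it follows that $K_{s_0}$ contains a coordinate vector. Then some $V_i(s_0,\cdot)$ is constant, a contradiction. Finally, a path from $s$ to $s_0$ maps $K_s$ injectively into $K_{s_0}$. ∎

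**Lemma 2.** *Let an aggregator satisfy Axioms 1–4, possibly with $\varepsilon=0$. There are vectors $w(h)\in\mathbb R^n$ with $|w(h)|_1=1$, depending only on $(s(h),\succ^h)$, such that*

$$\min_i|w_i(s_0)|\gtrsim1,\qquad|w(he)-F_e(w(h))|\lesssim\varepsilon.$$

*Proof.* For each state $s$, use Lemma 1 to fix prospects $\Pi_0,\dots,\Pi_n$ with affinely independent values. Let $\bar\Pi$ be their uniform mixture. Since $V$ is bounded, there is a constant $\theta\in(0,1)$ such that, for every $\Pi$, the prospect $(1-\theta)\bar\Pi+\theta\Pi$ has the same value vector as some mixture $\Omega$ of the $\Pi_m$.

Suppose that $h$ ends at $s$ and $U_h$ is nonconstant. Normalize it to have infimum $0$ and supremum $1$. There is a unique pair $(\beta,v(h))$ for which $f=U_h-\beta-v(h)\cdot V(s,\cdot)$ vanishes at every $\Pi_m$. The affine function $f$ then vanishes at $\bar\Pi$ and $\Omega$, so Axiom 3 gives

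$$\theta|f(\Pi)|=\big|f((1-\theta)\bar\Pi+\theta\Pi)-f(\Omega)\big|\le\varepsilon.$$

Thus

$$U_h=\beta+v(h)\cdot V(s,\cdot)+O(\varepsilon),\tag{3}$$

and $|v(h)|\asymp1$ by Lemma 1. Put $w(h)=v(h)/|v(h)|_1$. By Axiom 4, $U_{s_0}$ is nonconstant and $\sigma\le|v_i(s_0)|\operatorname{osc}V_i(s_0,\cdot)+O(\varepsilon)$. This proves the first bound.

By (2) and (3),

$$U_h(e\Pi)=\text{const}+T(s'|s,a)\,(D_ev(h))\cdot V(s',\Pi)+O(\varepsilon).$$

This affine function of $\Pi$ has oscillation $\asymp1$, and it represents $\succ^{he}$ by Axiom 2. In particular, every $U_h$ is nonconstant, by induction. By uniqueness, the normalized $U_{he}$ is a constant plus $\alpha U_h(e\,\cdot)$ for some $\alpha\asymp1$. Comparing with (3) at $he$ and using Lemma 1, we get

$$v(he)=\alpha T(s'|s,a)D_ev(h)+O(\varepsilon).$$

Normalizing gives the second bound. ∎

Each $F_e$ is Lipschitz on the unit sphere of $|\cdot|_1$. Hence there is a constant $C_0>1$ such that, for every path $c$ of length $t$ from $s(h)$,

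$$|w(hc)-F_c(w(h))|\le C_0^t\varepsilon.\tag{4}$$

### B.2 A lattice for each clean tie

Fix a clean tie $J$ with $k=|J|-1\ge1$, and write $G=G_J$. Give $E$ the Euclidean norm

$$\|x\|_\eta=\big(\eta^2|x|^2+|Gx|^2\big)^{1/2}.$$

Since $G$ has rank $k$, the covolume of $L$ in this norm is $\asymp\eta^{r-k}$.

Every Euclidean lattice of rank $r$ has a basis whose product of lengths lies between its covolume and $2^{r(r-1)/4}$ times its covolume [12, Section 1]. Choose such a basis $b_1,\dots,b_r$ of $L$, ordered so that the lengths $\lambda_j=\|b_j\|_\eta$ are nondecreasing. Then, for a constant $\bar\lambda$ independent of $\eta$,

$$\prod_j\lambda_j\asymp\eta^{r-k},\qquad|x_j|\lambda_j\lesssim\Big\|\sum_ix_ib_i\Big\|_\eta,\qquad\eta\le\lambda_j\le\bar\lambda.\tag{5}$$

The middle bound follows from Cramer's rule and Hadamard's inequality. We have $\lambda_j\ge\eta$ because $b_j$ is a nonzero integer vector. For the last bound, some member of a fixed basis of $L$ has a nonzero integer coefficient on $b_r$, and the middle bound applies to it.

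Put $E_j=\operatorname{span}(b_1,\dots,b_j)$. Choose $\eta'\in[\eta,2\eta]$ so that the quadratic form

$$Q(x)=|Gx|^2-\eta'^2|x|^2$$

is nondegenerate on every $E_j$. This excludes only finitely many $\eta'$. Gram–Schmidt orthogonalization for $Q$ gives a $Q$-orthogonal basis $f_1,\dots,f_r$ with $E_j=\operatorname{span}(f_1,\dots,f_j)$.

Let $I=\{j:Q(f_j)>0\}$. For small $\eta$ the form $Q$ has exactly $k$ positive eigenvalues, so $|I|=k$. Fix these choices for each $\eta$, and define

$$P_J(\eta)=\prod_{j\in I}\lambda_j^{-1}.$$

**Lemma 3.** $H_J(5\eta)\lesssim P_J(\eta)$.

*Proof.* On $W=\operatorname{span}(f_j:j\notin I)$ we have $Q\le0$, so $|Gx|\le2\eta|x|$. Let $\pi_W$ be the orthogonal projection onto $W$ for $|\cdot|$, and put $G'=G-G\pi_W$. Then $\|G'-G\|_{\rm op}\le2\eta$, so $G'$ is onto. It vanishes on $W$, so $(G'f_i)_{i\in I}$ is a basis of $\mathbb R^k$.

Orthonormalize this basis in increasing order of $i$ to get $(o_i)_{i\in I}$. For a small constant $a>0$, let $\Lambda_0$ be the lattice generated by the vectors $a\lambda_io_i$.

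The vector $G'b_j$ lies in the span of those $o_i$ with $i\le j$. It is therefore within $ka\lambda_j$ of a point of $\Lambda_0$. Let $\varphi_0$ be the linear map sending each $b_j$ to that point. Then $\varphi_0(L)\subset\Lambda_0$. By (5), if $a$ is small enough,

$$|(\varphi_0-G')x|\le\tfrac12\|x\|_\eta\qquad(x\in E).$$

The map $x\mapsto(Gx,\eta x)$ embeds $(E,\|\cdot\|_\eta)$ isometrically in $\mathbb R^k\oplus E$. View $\varphi_0-G'$ as a map on the image, and extend it by zero on the orthogonal complement. This gives

$$\varphi_0-G'=AG+B,\qquad\|A\|_{\rm op}\le\tfrac12,\quad\|B\|_{\rm op}\le\tfrac\eta2.$$

Put $\varphi=(\mathrm{Id}+A)^{-1}\varphi_0$ and $\Lambda=(\mathrm{Id}+A)^{-1}\Lambda_0$. Then $\varphi(L)\subset\Lambda$, and

$$\varphi-G=(\mathrm{Id}+A)^{-1}(G'-G+B)$$

has norm at most $5\eta$. Finally, $\operatorname{covol}\Lambda\ge(2a/3)^k\prod_{i\in I}\lambda_i$. ∎

### B.3 Steering and the proof of Theorem 1

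Keep the clean tie $J=J(\mu)$, with $\mu$ interior to $\mathcal C$, and relabel so that $j_0=1$.

We can write $\mu=\sum_m\mu_m[c_m]$ with all $\mu_m>0$, for finitely many loops $c_m$ whose counts generate $L$. To see this, choose finitely many loops whose counts generate $L$, and subtract a small positive multiple of their sum from $\mu$. The result is still interior to $\mathcal C$. A convex set and its closure have the same interior, so the result is a nonnegative combination of loop counts.

Put $\nu(t)=\sum_m\lfloor t\mu_m\rfloor[c_m]$. Since $G\mu=0$, the sequence $G\nu(t)$ is bounded.

Fix a basis of $L$, independent of $\eta$. A *control* is zero, a vector of this basis, or the negative of one. Replace $\mu$ by a sufficiently large fixed multiple. Then, for every integer $t\ge0$ and every control $\xi$, the vector

$$x=\nu(t+1)-\nu(t)+\xi$$

is a nonnegative integer combination of the $[c_m]$ and satisfies $\ell_i(x)-\ell_1(x)\le-\log2$ for all $i\notin J$. Both statements hold because the rounding errors and the control stay bounded as the multiple grows. Thus $x$ is the count of a loop of bounded length. We call the traversal of this loop *round $t$ with control $\xi$*.

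Fix an aggregator satisfying Axioms 1–4. After $t$ rounds, with weight vector $w$, define

$$u=w/w_1,\qquad z_t=(\log|u_j|)_{j\in J\setminus\{1\}},\qquad y_t=z_t-z_0-G\nu(t).$$

We call $y_t$ the *offset*.

**Lemma 4.** *For each $Y>0$ there is $C_Y$ such that the following holds for all sufficiently small $\varepsilon$. If $|y_0|,\dots,|y_t|\le Y$ and round $t$ has control $\xi$, then $y_{t+1}$ is defined and*

$$|y_{t+1}-y_t-G\xi|\le C_Y\varepsilon.$$

*Proof.* By Lemma 2, initially $|u|_\infty\le M$ for a constant $M\ge1$. We prove the claim by induction, together with the bound $|u_i|\le M$ for $i\notin J$.

Suppose that this bound holds before round $t$. Since $|y_t|\le Y$, the $|u_j|$ with $j\in J$ are bounded above and away from zero. Hence $|w_1|=1/|u|_1$ is bounded away from zero as well. By (4), a round with count $x$ replaces each $u_i$ by

$$e^{\ell_i(x)-\ell_1(x)}u_i+O_Y(\varepsilon).$$

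For $i\notin J$, this has absolute value at most $M/2+O_Y(\varepsilon)\le M$. For $i\in J$, taking logarithms gives $z_{t+1}=z_t+Gx+O_Y(\varepsilon)$, as required. ∎

**Lemma 5.** *There is a constant $K$ such that $N(\varepsilon)\gtrsim P_J(K\varepsilon)$.*

*Proof.* Let $\eta=K\varepsilon$, with $K$ chosen below, and put $\lambda_{r+1}=\bar\lambda$. Define

$$E_j^+=\operatorname{span}(f_i:i\in I,\ i\le j),\qquad Z_j=GE_j^+.$$

On $E_j^+$ we have $|Gx|\ge\eta|x|$. Hence $Z_j$ has dimension $k_j=|I\cap\{1,\dots,j\}|$.

*Step 1: one move.* Let $4r\lambda_j\le\rho\le\bar\lambda$, and let $y\in Z_j$ with $|y|\le\rho$. Suppose that the current offset has norm at most $\bar\lambda$. We show how to change it by a vector within $\rho/2$ of $y$, in a number of rounds that depends only on $\rho$ and $\eta$.

Write $y=Gx$ with $x\in E_j^+$, so that $|x|\le\rho/\eta$. Round the coordinates of $x$ in $b_1,\dots,b_j$ to integers. This gives $v\in L$ with $\|v-x\|_\eta\le r\lambda_j\le\rho/4$. Therefore

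$$|Gv-y|\le\rho/4,\qquad|v|\le2\rho/\eta.$$

By following a lattice path along the segment $[0,v]$, write $v$ as a sum of $O(|v|)$ controls whose partial sums stay within a constant $C_1$ of that segment. Pad with zero controls to exactly $\lceil C_2\rho/\eta\rceil$ rounds. Here $C_1$ and $C_2$ depend only on the fixed basis. Now set

$$Y=3\bar\lambda+C_1\|G\|_{\rm op},\qquad K=4C_Y(C_2+1).$$

Since $\rho\ge\eta$, the errors in Lemma 4 sum to at most $C_Y\varepsilon(C_2+1)\rho/\eta=\rho/4$ over the move. By induction over its rounds, every offset has norm at most

$$\bar\lambda+|Gv|+C_1\|G\|_{\rm op}+\rho/4\le Y.$$

So Lemma 4 applies throughout any sequence of such moves. The offset changes by $Gv$ up to an error $\rho/4$, and hence by $y$ up to an error $\rho/2$.

*Step 2: one stage.* Stage $j$ has a target $y^*\in Z_j$ with $|y^*|\le\rho_0:=\lambda_{j+1}/(12r)$. Let $\chi$ be the change in offset since the stage began, and let $\pi_j$ be the orthogonal projection onto $Z_j$. For $\rho=\rho_0,\rho_0/2,\rho_0/4,\dots$, as long as $\rho\ge4r\lambda_j$, make the move of Step 1 with $y=y^*-\pi_j\chi$.

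By induction, $|y^*-\pi_j\chi|$ is at most $\rho$ before that move and at most $\rho/2$ after it. Each move changes the offset by at most $3\rho/2$. At the end of the stage, therefore,

$$|y^*-\pi_j\chi|<4r\lambda_j,\qquad|\chi|\le3\rho_0=\frac{\lambda_{j+1}}{4r}.\tag{6}$$

This also holds if the stage makes no move. The second bound holds after each move of the stage.

*Step 3: counting.* Starting at $s_0$, run the stages in the order $j=r,r-1,\dots,1$. By the second bound in (6), offsets between moves have norm at most $\bar\lambda/4$, so Step 1 always applies. The total number of rounds does not depend on the targets.

For stage $j$, allow the targets in a maximal $9r\lambda_j$-separated subset of the ball of radius $\lambda_{j+1}/(12r)$ in $Z_j$. Comparing volumes, there are $\gtrsim(\lambda_{j+1}/\lambda_j)^{k_j}$ of them.

Suppose that two sequences of targets first differ at stage $j$. The two runs begin that stage at the same history. By (6), they end it with offsets at least $\lambda_j$ apart. The later stages change each offset by at most $\sum_{i<j}\lambda_{i+1}/(4r)\le\lambda_j/4$, so the final offsets differ. Both runs have the same number of rounds, so their final weights differ. Both end at $s_0$, so their final preferences differ by Lemma 2. The size of the aggregator is thus

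$$\gtrsim\prod_{j=1}^r(\lambda_{j+1}/\lambda_j)^{k_j}=\bar\lambda^k\prod_{j\in I}\lambda_j^{-1}=\bar\lambda^kP_J(\eta).\qquad∎$$

**Proof of Theorem 1.** For (b), Lemmas 3 and 5 give $N(\varepsilon)\gtrsim H_J(5K\varepsilon)$ for each largest tie $J$. Each $H_J$ is nonincreasing, so we may take $C$ to be the largest of the constants $5K$.

For (a), enlarge $C_0$ so that, for every loop $c$ of length $t$, each coordinate of $F_c(w(s_0))$ has absolute value $\gtrsim C_0^{-t}$. If $t\le\log(1/\varepsilon)/(4\log C_0)$, then (4) gives

$$\log\left|\frac{w_2(c)}{w_1(c)}\right|=\log\left|\frac{w_2(s_0)}{w_1(s_0)}\right|+(\ell_2-\ell_1)([c])+O(\sqrt\varepsilon).\tag{7}$$

If $\varepsilon=0$, this holds for all loops with no error. By diversity, $\ell_2-\ell_1$ is nonzero on some loop. Repetitions of that loop give $\gtrsim\log(1/\varepsilon)$ distinct weight vectors, and infinitely many when $\varepsilon=0$. ∎

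### B.4 Proof of Theorem 2

Let $\bar w=(1/n,\dots,1/n)$. Call a finite set $X\subset\mathcal S\times\Delta$ *$\delta$-closed* if it contains $(s_0,\bar w)$ and has the following property. For each $(s,w)\in X$ and each edge $e=(s,a,s')$, some $(s',w')\in X$ satisfies $|w'-F_e(w)|_1\le\delta$.

**Lemma 6.** *A $\delta$-closed set $X$, with reward and discount (1), defines an aggregator of size at most $|X|$ that satisfies Axioms 1–4 with $\varepsilon=O(\delta)$.*

*Proof.* Fix one successor $(s',w')$ for each point of $X$ and each edge leaving its state. Every history then determines a point of $X$. Let $U_h=V_\Sigma((s,w),\cdot)$ be the value for (1) at that point. It is bounded and affine. Its Bellman equation gives Axiom 2, because $\gamma_\Sigma>0$.

Let $e$ be the random first edge under $\Pi$, and let $\Pi'$ be the continuation after it. Then

$$w\cdot V(s,\Pi)=\mathbb E\big[R_\Sigma+\gamma_\Sigma\,F_e(w)\cdot V(s',\Pi')\big],$$

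$$V_\Sigma((s,w),\Pi)=\mathbb E\big[R_\Sigma+\gamma_\Sigma\,V_\Sigma((s',w'),\Pi')\big].$$

Let $\tau<\infty$ be the supremum of $|V_\Sigma-w\cdot V|$, and let $\bar\gamma<1$ be the largest individual discount. Subtracting gives $\tau\le\bar\gamma(\tau+\delta\sup|V|_\infty)$, so $\tau=O(\delta)$.

Lemma 1 now gives $\operatorname{osc}U_h\asymp1$, and Axiom 3 follows with $\varepsilon=O(\delta)$. Since $V(s_0,\mathcal P_{s_0})$ has interior, for each $i$ we can fix two prospects whose values differ in coordinate $i$ alone. Their aggregate values differ by $\gtrsim1$. This gives Axiom 4 for all $\sigma$ below a positive constant. ∎

It remains to construct small $O(\delta)$-closed sets and to take $\delta=c\varepsilon$.

*The exact phase.* For a nonempty set $J$ contained in no tie, the continuous function $\max_i\ell_i-\min_{j\in J}\ell_j$ is positive on the compact set $\{x\in\mathcal C:|x|_1=1\}$. So there is $a>0$ such that, for all such $J$,

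$$\max_i\ell_i(x)-\min_{j\in J}\ell_j(x)\ge a|x|_1\qquad(x\in\mathcal C).\tag{8}$$

Put $t_0=\lceil(2/a)\log(1/\delta)\rceil$. Include in $X$ all pairs $(s(h),F_h(\bar w))$ for histories of length less than $t_0$. The weight depends only on $[h]$, and counts of histories with the same last state lie in one coset of $L$. There are therefore $O(t_0^r)$ such pairs, and the same bound holds for length $t_0$.

For $h$ of length $t_0$, let $J_h$ be the set of coordinates of $F_h(\bar w)$ that are at least $\delta$. Extend $h$ by a path of bounded length to a loop with count $x$. For $J=J_h$, the left side of (8) is at most $\log(1/\delta)+O(1)$, while the right side is at least $2\log(1/\delta)$. Hence $J_h$ is contained in a tie.

Set the coordinates outside $J_h$ to zero and renormalize. This moves the weight by $O(\delta)$. Call the resulting pair an *entry point*. Its support either has at most $d$ elements or is a largest tie.

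*Grids.* Let $X_m$ consist of all pairs $(s,w)$ in which $w$ has at most $m$ nonzero coordinates, each a multiple of $1/\lceil1/\delta\rceil$. It has $O(\delta^{-(m-1)})$ elements. Every weight with support of size at most $m$ is within $O(\delta)$ of this grid. Since $F_e$ preserves supports, each point of $X_m$ has suitable successors in $X_m$. Adding $X_{d+1}$ to the exact phase proves (a).

*Lattices.* For (b), add $X_d$ instead. We must still handle each entry point $(s_*,w_*)$ whose support is a largest tie $J$.

Identify weights of support $J$ with $\mathbb R^d$ through $z=(\log(w_j/w_{j_0}))_{j\in J\setminus\{j_0\}}$. The map $z\mapsto w$ is Lipschitz, and $F_e$ becomes translation by $G_J[e]$. Here $G_J$ is applied to arbitrary count vectors by its defining formula.

Choose $\varphi,\Lambda$ admissible for $H_J(\delta)$. Since $G_J$ is onto, $\varphi(L)$ contains $d$ independent vectors of length $O(1)$. Thus $\Lambda$ has covolume and covering radius $O(1)$. In particular $H_J(\delta)\gtrsim1$, and we may choose $\Lambda$ with $1/\operatorname{covol}\Lambda\le2H_J(\delta)$. Comparing volumes of Voronoi cells, every translate of $\Lambda$ has $O(H_J(\delta)B^d)$ points in a cube of side $B\ge1$.

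Fix a history $\alpha_s$ ending at each state $s$, and put $\psi(s)=G_J[\alpha_s]$. For an edge $e=(s,a,s')$, let

$$x_e=[\alpha_s]+[e]-[\alpha_{s'}].$$

This is a difference of two loop counts, as one sees by appending a common path from $s'$ to $s_0$. So $x_e\in L$, and $G_J[e]=G_Jx_e+\psi(s')-\psi(s)$.

Let $z_*$ correspond to $w_*$. Add to $X$ all pairs $(s,z)$ with

$$z\in z_*+\psi(s)-\psi(s_*)+\Lambda,\qquad|z|_\infty\le\log(1/\delta).$$

These include the entry point. From such a pair, along the edge $e$, consider

$$z'=z+\varphi(x_e)+\psi(s')-\psi(s).$$

It lies in the translate assigned to $s'$ and is within $O(\delta)$ of the exact update. If $|z'|_\infty\le\log(1/\delta)$, then $(s',z')\in X$. Otherwise some weight in $J$ is below $\delta$, and $(s',z')$ is within $O(\delta)$ of $X_d$.

The resulting set is $O(\delta)$-closed. Summing over the $O(t_0^r)$ entry points gives

$$|X|\lesssim H(\delta)\log^{r+d}(1/\delta)+\delta^{-(d-1)}.\qquad∎$$

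### B.5 Proofs of the corollaries

**Lemma 7.** *The regular profiles contain an open set of full measure. Every nonempty subset of a clean tie is a clean tie.*

*Proof.* Require that, for each set $J$ and each face $\mathcal F$ of $\mathcal C$, the restriction of $G_J$ to $\operatorname{span}\mathcal F$ be injective or onto. In the coordinates $\log\gamma_i(s,a)$, this excludes finitely many proper algebraic sets.

Let $J=J(\mu)$, with $\mu\ne0$ in the relative interior of a face $\mathcal F$. Since $G_J\mu=0$, the restriction is onto. Choose $x$ interior to $\mathcal C$, and $x'\in\operatorname{span}\mathcal F$ with $G_Jx'=G_Jx$. For small $t>0$ we have $\mu-tx'\in\mathcal F$, so $\mu-tx'+tx$ is interior to $\mathcal C$. At that point the objectives in $J$ still agree, and the others remain strictly lower. Hence $J$ is clean.

Now let $J'$ be a nonempty subset of a clean tie $J=J(\mu)$, with $\mu$ interior. Since $G_J$ is onto, a small perturbation of $\mu$ keeps the objectives in $J'$ equal and puts those in $J\setminus J'$ below them. The map $G_{J'}$ is also onto. ∎

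**Proof of Corollary 1.** For almost all discounts the $\ell_i$ are distinct on $L$, so the profile is diverse. It is also regular, by Lemma 7.

Fix a set $J$ with $k=|J|-1\ge1$ and a rational $\omega>0$ with $k(1+\omega)>r$. Let $x\in L\setminus\{0\}$. Given $\gamma_{j_0}$, the condition $|G_Jx|\le|x|^{-\omega}$ confines each of the $k$ other vectors $\log\gamma_j$ to a slab of width $2|x|^{-1-\omega}$. Within any bounded box, it therefore has measure $O(|x|^{-k(1+\omega)})$. This is summable over $L\setminus\{0\}$. By the Borel–Cantelli lemma, after also discarding the null sets on which some $G_Jx=0$, almost all discounts satisfy

$$|G_Jx|\gtrsim|x|^{-\omega}\qquad(x\in L\setminus\{0\})\tag{9}$$

for all such $J$ and $\omega$, with constants depending on $\omega$.

For (a), concatenating repetitions of $r$ loops with independent counts gives $\gtrsim t^r$ distinct counts among loops of length at most $t$. By (9), with $J=\{1,2\}$ and $\omega=r$, their values of $\ell_2-\ell_1$ differ by $\gtrsim t^{-r}$. Take $t=\log(1/\varepsilon)/(4\log C_0)$. Then (7) shows that their weights are distinct. The matching upper bound is Theorem 2(a).

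Next let $J$ be a clean tie with $k\ge1$. Then $k<r$, because $G_J$ is onto and has a nonzero kernel. By (9), every nonzero $x\in L$ satisfies

$$\|x\|_\eta\gtrsim\max(\eta|x|,|x|^{-\omega})\ge\eta^{\omega/(1+\omega)}.\tag{10}$$

Letting $\omega$ decrease to $(r-k)/k$ gives $\lambda_j\ge\eta^{(r-k)/r+o(1)}$ for every $j$. The product of the $\lambda_j$ is $\asymp\eta^{r-k}$ by (5), so each equals $\eta^{(r-k)/r+o(1)}$. Consequently,

$$P_J(\eta)=\eta^{-(k-k^2/r)+o(1)}.$$

By Lemma 7 there are clean ties for every $k\le d$, so Lemma 5 gives the lower bounds in (b) and (c). Lemma 3 and Theorem 2(b) give

$$N(\varepsilon)\lesssim\varepsilon^{-(d-d^2/r)+o(1)}+\varepsilon^{-(d-1)}.$$

The first exponent is at least the second exactly when $r\ge d^2$. Finally, $r\ge d+1$, so $k=\lceil d/2\rceil$ satisfies $k\le r/2$. This gives $\kappa\ge k/2\ge d/4$. ∎

**Proof of Corollary 2.** Put $G=\ell_2-\ell_1$. If $G$ takes both signs on loops, it vanishes at an interior point of $\mathcal C$. The profile is then regular with $d=1$, and Theorems 1 and 2 give the displayed bounds.

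Otherwise, we may assume $G\le0$ on loops, and hence on simple cycles. The count of a history is that of a simple path plus a sum of simple cycles. So $G[h]$ is one of finitely many numbers plus a nonnegative integer combination of finitely many negative numbers. It therefore takes only polylogarithmically many values above $-\log(1/\delta)$. Keep the exact pairs with these values, and add the weight $(1,0)$ at every state. This set is $O(\delta)$-closed, and Lemma 6 applies.

Now suppose that the discounts are rational and $G$ takes both signs. If the ratios are integer powers of one number, then $G(L)$ is a lattice. Thus $H=O(1)$, and $N$ is at most polylogarithmic.

Otherwise $G(L)$ has rank at least two. We use the following case of [3, Theorem 3.1]. For fixed positive rationals $\alpha_1,\dots,\alpha_m$, there is $\omega>0$ such that every nonzero sum $\sum_ix_i\log\alpha_i$ with $x\in\mathbb Z^m$ has absolute value $\gtrsim|x|^{-\omega}$.

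At least two vectors $b_j$ have $Gb_j\neq0$. Since $|I|=1$, one of them has $j\notin I$. The calculation in (10) gives $\lambda_j\gtrsim\eta^{\omega/(1+\omega)}$ for that index. All other lengths are at least $\eta$, so (5) yields

$$P_J(\eta)\asymp\eta^{-(r-1)}\prod_{j\notin I}\lambda_j\gtrsim\eta^{-1/(1+\omega)}.$$

Lemma 5 completes the proof. ∎

**Proof of Corollary 3.** Put $t_*=\log(1/\varepsilon)/\log(\gamma_1/\gamma_2)$. At each sufficiently large time, the reachable states form exactly one of the $p$ cyclic classes. The number of reachable pairs of a state and a time at most $t$ is therefore $|\mathcal S|t/p+O(1)$.

For the upper bound, note that exact weights depend only on time. Keep them until time $t_*+C$, and then use $(1,0,\dots,0)$. For a large constant $C$, this set is $c\varepsilon$-closed with $c$ as small as Lemma 6 requires.

For the lower bound, put $u=w/w_1$. As long as $u$ is bounded, Lemma 2 shows that one step replaces $u_i$ by $(\gamma_i/\gamma_1)u_i+O(\varepsilon)$ for each $i\ge2$. These multipliers are below $1$, so $u$ stays bounded by induction. Summing the errors geometrically, every history $h$ of length $t$ satisfies

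$$u_2(h)=(\gamma_2/\gamma_1)^tu_2(s_0)+O(\varepsilon),\qquad|u_2(s_0)|\gtrsim1.$$

For a large constant $C$, histories of different lengths at most $t_*-C$ therefore have different weights. Distinct reachable pairs of a state and such a time thus give distinct pairs $(s(h),\succ^h)$. ∎
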